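# Halfspace Depth and the Value of Adaptivity in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for adaptive submodular maximization assume that the states of items are independent and follow one logistic model. We ask what adaptivity is worth when each user has their own parameter vector, drawn from a population. For every population, we show that the worst-case ratio between the best policy and the best fixed list of items is, up to absolute constants, the mean reciprocal of a smoothed Tukey depth. The same quantity determines the approximation ratio of the greedy policy. Over populations in a $d$-dimensional ball of radius $B\ge d$, its largest value is $(\Theta(B/d))^{(d+1)/2}$. We give a learning algorithm that attains the ratio of an unknown population up to a factor $O(d)$. We also show that a learner that assumes independence can lose a factor exponential in $B$ with only two types of users.

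## 1 Introduction

Many selection problems, such as recommending a diverse set of movies, have a submodular objective (Nemhauser, Wolsey, and Fisher 1978). In the adaptive version, each chosen item reveals a random state, which can guide later choices (Golovin and Krause 2011). When the states are independent, this guidance is worth little. A fixed list earns a $1-1/e$ fraction of the return of the best policy (Asadpour and Nazerzadeh 2016).

Gabillon *et al.* (2014) made learning in these problems scalable by assuming independent states that follow a logistic model with one parameter vector. Their movie experiment departs from this assumption, because each episode has a different user, whose answers come from that user's own vector. They attribute the shortfall of their algorithm to the resulting dependence, but do not bound it.

We keep their model for each user and draw the user from a population $\nu$. *How much can a policy gain by finding out whom it is serving, and which property of $\nu$ determines this gain?*

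Existing tools do not settle this question. Adaptive submodularity fails, because one answer can increase the expected gain of another item. Bounds for general dependent states (Tang 2019; Fujii and Sakaue 2019) can be exponential in the radius $B$ of the population. Grouping nearby users gives a bound of order $B^d$, which ignores the shape of $\nu$ and has the wrong exponent for $d\ge2$.

Our results are as follows. First, we characterize the gain for every population by a single geometric quantity $\Gamma(\nu)$. The upper and lower bounds differ by a factor below $3.2$ in every dimension.

Second, we determine how large $\Gamma(\nu)$ can be. In a fixed dimension, the worst case is $\Theta(B^{(d+1)/2})$, and truncated Gaussians attain this order.

Third, we study learning. A small menu of lists serves all users, and a bandit algorithm on such a menu adapts to the unknown $\Gamma(\nu)$. In contrast, the algorithm of Gabillon *et al.* (2014) can be exponentially worse than a fixed list.

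## 2 Submodularity and Adaptivity

Let $I=\{1,\dots,L\}$ be the items and $\phi\in\{-1,1\}^L$ their random state. The return for choosing $A\subseteq I$ is

$$f(A,\phi)=F(\{(i,\phi[i]):i\in A\}),$$

where $F$ is a monotone submodular function on subsets of $I\times\{-1,1\}$ and $F(\emptyset)=0$. Both objectives in the experiments of Gabillon *et al.* (2014) have this form. We write $F(a\mid Y)=F(Y\cup\{a\})-F(Y)$.

A *policy* chooses $K$ distinct items one at a time and observes the state of each. The *greedy policy* $\pi^g$ knows the distribution of $\phi$. It always chooses the item with the largest expected gain given its observations. A *list* is a set of at most $K$ items that is fixed in advance.

## 3 Adaptivity in a Population of Users

### 3.1 Model

Item $i$ has features $\mathbf x_i\in\mathbb R^d$, with Euclidean norm $\|\mathbf x_i\|\le1$, and an intercept $b_i\in\mathbb R$. A *user* $\theta\in\mathbb R^d$ is drawn from a *population* $\nu$ and is not observed. Given $\theta$, the states are independent and

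$$P(\phi[i]=s\mid\theta)=\mu\big(s(b_i+\mathbf x_i^\top\theta)\big),\qquad \mu(z)=\frac1{1+e^{-z}}.$$

Gabillon *et al.* (2014) study the case where $\nu$ is a point mass. In their terms, the intercept is one more feature, whose coefficient all users share. We denote by $\mathbb B$ the closed ball of radius $B$ around the origin. Its center is immaterial, since intercepts absorb translations.

An *instance* consists of the items, $F$, and $K$. Let $G_\theta(A)=\mathbb E[f(A,\phi)\mid\theta]$ and $G_\nu(A)=\mathbb E_{\theta\sim\nu}G_\theta(A)$. Let $V(\theta)$ be the best expected return of a policy that knows $\theta$. We compare four expected returns.

| Symbol | Description |
|---|---|
| $V^\ell$ | Best list, $\max_A G_\nu(A)$ |
| $V^g$ | Greedy policy |
| $V^*$ | Best policy that knows $\nu$ |
| $V^o$ | Oracle that sees the user, $\mathbb E_{\theta\sim\nu} V(\theta)$ |

Clearly $\max\{V^\ell,V^g\}\le V^*\le V^o$. The *adaptivity gap of the population*, $\mathrm{gap}(\nu)$, is the supremum of $V^*/V^\ell$ over instances with $V^\ell>0$.

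**Definition 1.** *Let $h(z)=\min\{1,e^z\}$. The soft depth of $\theta$ and the inverse depth of $\nu$ are*

$$D(\theta)=\inf_{\|\mathbf u\|=1}\mathbb E_{\theta'\sim\nu}\big[h(\mathbf u^\top(\theta'-\theta))\big],\qquad \Gamma(\nu)=\mathbb E_{\theta\sim\nu}\Big[\frac1{D(\theta)}\Big]\in[1,\infty].$$

Replacing $h(z)$ by $\mathbb 1\{z\ge0\}$ gives the depth of Tukey (1975), the smallest mass of a closed halfspace that contains $\theta$. We often use that

$$h(\mathbf x^\top\eta)\ge h(\mathbf x^\top\eta/\|\mathbf x\|)\quad\text{for all }\eta\text{ and }0<\|\mathbf x\|\le1. \tag{1}$$

### 3.2 Algorithm

In the learning problem, the instance is known and $\nu$ is an unknown population on $\mathbb B$. A new user is drawn independently in each of $n\ge2$ episodes. Algorithm 1 builds a menu of lists without any data and then learns which list to use.

**Algorithm 1** MenuExp3.

1. Let $\mathcal N$ be a maximal $1$-separated subset of $\mathbb B$.
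2. For each $\theta\in\mathcal N$, compute $A_\theta$ by $K$ greedy steps on $G_\theta$. Set $v_\theta=G_\theta(A_\theta)$.
3. Say that $A$ *serves* $\theta$ if $G_\theta(A)\ge v_\theta/(e^2(d+1))$. By greedy set cover, select a nonempty menu $\mathcal M\subseteq\{A_\theta:\theta\in\mathcal N\}$ that serves every $\theta\in\mathcal N$ with $v_\theta>1/n$.
4. Run Exp3 (Auer *et al.* 2002) on $\mathcal M$ with exploration rate $1/4$.

By a volume argument, $|\mathcal N|\le(2B+1)^d$. The algorithm uses $O(KL|\mathcal N|+|\mathcal N|^2)$ evaluations of the functions $G_\theta$, which we assume to be exact.

### 3.3 Analysis

We begin with the characterization.

**Theorem 1.** *Let $\alpha=e/(e-1)$. For every population and every instance with $V^\ell>0$,*

$$V^o\le\alpha\,\Gamma(\nu)\,V^\ell\le\alpha^2\,\Gamma(\nu)\,V^g.$$

*Conversely, for every $\gamma<\Gamma(\nu)/2$, some instance with additive $F$ has $V^*>\gamma V^\ell$ and $V^g=V^\ell$. In particular,*

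$$\tfrac12\,\Gamma(\nu)\le\mathrm{gap}(\nu)\le\tfrac e{e-1}\,\Gamma(\nu).$$

*If $\nu$ is supported on $\mathbb B$ and $B\ge1$, then $\gamma=\Gamma(\nu)/12$ is achieved with $K=O(d^2B)$.*

*Proof.* See Appendix A. The key step is that any list retains, on the whole population, a $D(\theta)$ fraction of its value for user $\theta$. For the converse, we construct a set of items with equal mean rewards, one of which is worth nearly $1/(2D(\theta))$ times its mean to user $\theta$. ∎

The constants do not depend on $d$, $K$, or $L$. A point mass has $\Gamma=1$, so we recover the tight bound of Asadpour and Nazerzadeh (2016). A population with $m$ atoms has $\Gamma\le m$, because $D(\theta)\ge\nu(\{\theta\})$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $B\ge d\ge1$,*

$$\frac34\Big(\frac B{4d}\Big)^{\frac{d+1}2}\le\sup_{\nu\text{ on }\mathbb B}\Gamma(\nu)\le\Big(\frac{CB}d\Big)^{\frac{d+1}2}.$$

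*Proof.* See Appendix B. In a fixed dimension, we cover the users of depth below $t$ by $O(B^{(d-1)/2})$ halfspaces of mass $O(t)$. The depth has $O(B)$ scales, which gives the upper bound. The lower bound is a truncated Gaussian. ∎

The same geometry gives guarantees that need no knowledge of $\nu$. For $0<r\le B$, let

$$M(r)=2d(d+1)\big(1+8\sqrt{B/r}\big)^{d-1}.$$

**Theorem 3.** *Let $B\ge1$.*

*(a) Every instance has a menu of at most $(2B+1)M(1)$ lists such that each $\theta\in\mathbb B$ has $G_\theta(A)\ge V(\theta)/(12(d+1))$ for some list $A$ on the menu.*

*(b) Let $f\le1$ on lists. For every $\nu$ on $\mathbb B$, the expected cumulative return of MenuExp3 is at least*

$$\frac{nV^o}{274(d+1)\Gamma(\nu)}-4N\ln N-1,\qquad N=M(1)\lceil\ln n\rceil\big(1+d\ln(2B+1)\big).$$

*Proof.* See Appendix C. A list that is good for one user is good on a halfspace of users, and we reuse the covering from Theorem 2. ∎

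In a fixed dimension, the menu size $O(B^{(d+1)/2})$ in (a) is optimal for any constant approximation factor. Indeed, if $m$ lists serve everyone within a factor $\beta$, then $V^\ell\ge V^o/(m\beta)$, and the lower bounds in Theorems 1 and 2 apply. The additive loss in (b) is polylogarithmic in $n$. It does not depend on $L$, $K$, or the gaps between items.

### 3.4 The Cost of Assuming Independence

LinOASM (Gabillon *et al.* 2014) fits one parameter vector to all users. Before each episode, it solves

$$\sum\big(\mathbb 1\{\phi[i]=1\}-\mu(\mathbf x_i^\top\hat\theta)\big)\mathbf x_i=\lambda\hat\theta, \tag{2}$$

where the sum is over all past observations. It then projects $\hat\theta$ to a point $\tilde\theta$ of the parameter set. For the set $[-B,B]$, this projection is clipping.

At each step, it chooses the remaining item with the largest index $[\mu(\mathbf x_i^\top\tilde\theta)+\beta_i]\,F((i,1)\mid Y)$, where $Y$ is the set of observed pairs. The confidence radius $\beta_i$ is nonnegative and vanishes when $\mathbf x_i=0$.

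**Theorem 4.** *Let $B\ge3$, $K=\lfloor e^{B/2}\rfloor$, and let $\nu$ be uniform on $\{-B,B\}$. There is an instance without intercepts in which $V^\ell\ge K/2$, while LinOASM with parameter set $[-B,B]$ has expected cumulative return at most $24n+83K$. This holds for every $n$, every $\lambda>0$, and every scaling of the confidence radii.*

*Proof.* See Appendix D. The learner keeps retrying items that the current user dislikes. The failures of the two user types balance, so its estimate stays near zero. ∎

LinOASM therefore loses a factor $\Omega(e^{B/2})$ in the long run. Yet $\Gamma(\nu)\le2$, so the best list and $\pi^g$ are both within a constant factor of the oracle.

## 4 Examples

We evaluate the gap in two settings. The proofs are in Appendix E.

### 4.1 Preference Elicitation

The movie experiment of Gabillon *et al.* (2014) has finitely many users. A user likes a movie when a linear score exceeds a threshold. In this noiseless model, our characterization is exact.

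**Proposition 1.** *Let $\nu$ have finite support, and let $\phi[i]=1$ exactly when $b_i+\mathbf x_i^\top\theta>0$. Then $\mathrm{gap}(\nu)=\mathbb E_{\theta\sim\nu}[1/T(\theta)]$, where $T$ is the Tukey depth.*

### 4.2 Gaussian and Uniform Populations

In the logistic model, populations with the same mean and covariance can have very different gaps.

**Proposition 2.** *Fix $d$ and let $\sigma\ge2$. The gap of $N(0,\sigma^2I_d)$ is $\Theta(\sigma^{d+1})$. The gap of the uniform population on $[-\sqrt3\sigma,\sqrt3\sigma]^d$ is $O(\log^d\sigma)$.*

## 5 Related Work

Asadpour and Nazerzadeh (2016) determined the adaptivity gap for independent states and showed that it is unbounded under arbitrary dependence. Tang (2019) and Fujii and Sakaue (2019) bound it through ratios of expected gains before and after conditioning. These ratios can be exponentially small in our model. For instance, take users $\pm B$ with $\nu(\{B\})=e^{-B}$, and two items with $x_i=1$, $b_i=0$, and rewards $0$ and $1$ in state $1$. Seeing the first item in state $1$ raises the expected gain of the second from at most $2e^{-B}$ to at least $1/4$. Their bounds are then $\Omega(e^B)$, whereas Theorem 1 gives $2e/(e-1)$.

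Recent regret bounds for stochastic submodular maximization keep the independence assumption (Hu and Ghuge 2026). Latent mixtures have been studied for prophet inequalities, with bounds in terms of the number of components (Fischer and Schewior 2026). For logistic bandits with one action per round, Dong, Ma, and Van Roy (2019) bound the probability that the best action for one random parameter is good for another. Soft depth plays a related role here, for an individual user and a whole list.

Several of our tools are classical. Lemma 2 adapts the argument of Asadpour and Nazerzadeh (2016), and Lemma 3 is the standard greedy analysis. Lemma 4 combines the polytope approximation of Dudley (1974) with Helly's theorem. Covering a region of low depth by caps goes back to Bárány and Larman (1988), and Bárány *et al.* (2020) study this region for general measures. The expected maximum in our lower bound is a Shtarkov integral (Shtarkov 1987). To our knowledge, the link between depth and adaptivity gaps is new, as is the rate in Theorem 2.

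## 6 Conclusions

When users have their own logistic parameters, the inverse depth of the population determines the worst-case value of adaptivity. Up to constants, it also determines the loss of the greedy policy and the advantage of an oracle over a list.

Several questions remain. The exact constant in Theorem 1 is unknown for general populations. Our hard instances use intercepts and rewards of very different sizes, and the gap may be smaller without them. Finally, MenuExp3 takes time exponential in $d$, and we do not know whether the factor $d+1$ in Theorem 3 is necessary.

## A Proof of Theorem 1

*Proof.* **Upper bound.** For every $\theta$, Lemmas 1 and 2 give

$$V^\ell\ge D(\theta)\max_AG_\theta(A)\ge D(\theta)V(\theta)/\alpha.$$

Divide by $D(\theta)$ and average over $\theta$ to get $V^o\le\alpha\Gamma(\nu)V^\ell$. Lemma 3 gives the second inequality.

**Lower bound.** We proceed in three steps. First, we select the valuable items. Fix a countable dense set of pairs $(\mathbf x_j,b_j)$ with $\|\mathbf x_j\|\le1$. Let $p_j(\theta)=\mu(b_j+\mathbf x_j^\top\theta)$ and $\bar p_j=\mathbb E_\nu p_j$.

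For a unit vector $\mathbf u$, the pair $(\mathbf u,-\mathbf u^\top\theta)$ has success probability $1/2$ at $\theta$. Since $\mu\le h$, its mean success probability is at most $\mathbb E_{\theta'}h(\mathbf u^\top(\theta'-\theta))$. By continuity in the pair,

$$\sup_jp_j(\theta)/\bar p_j\ge1/(2D(\theta)).$$

Fix a positive $\gamma'$ with $\gamma<\gamma'<\Gamma(\nu)/2$. By monotone convergence, there are a finite set $J$ and an integer $R\ge1$ such that

$$\mathbb E\big[\mathbb 1\{\|\theta\|\le R\}\,W(\theta)\big]>\gamma',\qquad W(\theta)=\max_{j\in J}p_j(\theta)/\bar p_j.$$

Second, we define the instance. Rewards are additive and are paid only in state $1$. For $\varepsilon>0$ and an integer $m\ge1$, the items are:

- $K$ copies of each $j\in J$, with reward $1/\bar p_j$;
- $K$ *safe* items, with $\mathbf x=0$, $b=0$, and reward $2(1+\varepsilon)$;
- $K_0=d(2Rm+1)$ *probes* with reward zero, one with $\mathbf x=\mathbf e_k$ and $b=-t$ for each coordinate $k$ and each $t\in\{-R,-R+1/m,\dots,R\}$.

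Each copy has mean reward $1$. Each safe item has mean reward $1+\varepsilon$, and its state is independent of all other states. So $\pi^g$ chooses only safe items, and $V^g=V^\ell=(1+\varepsilon)K$.

Third, we give a good policy for $K>K_0$. It starts by choosing all probes. Let $S_k$ count the probes of coordinate $k$ in state $1$, and let $\Lambda(a)=\sum_t\mu(a-t)$. Given $\theta$, the mean of $S_k$ is $\Lambda(\theta_k)$ and its variance is $\Lambda'(\theta_k)$.

On $[-R,R]$ we have $m/6\le\Lambda'\le2m$. The lower bound holds because at least $m$ grid points are within distance $1$ and $\mu'(1)>1/6$. The upper bound holds because $\mu'$ is unimodal, with integral $1$ and maximum $1/4$.

Clip $S_k$ to $\Lambda([-R,R])$ and apply $\Lambda^{-1}$ to obtain $\hat\theta_k$. For $\|\theta\|\le R$, it follows that

$$\mathbb E\big[\|\hat\theta-\theta\|^2\mid\theta\big]\le d\cdot 2m\cdot(6/m)^2=72d/m.$$

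The policy then chooses $K-K_0$ copies of the $j\in J$ that maximizes $p_j(\hat\theta)/\bar p_j$. Each $\ln p_j$ is $1$-Lipschitz, so this item has $p_j(\theta)/\bar p_j\ge e^{-2\|\hat\theta-\theta\|}W(\theta)$. By Jensen's inequality,

$$\frac{V^*}{V^\ell}\ge\frac{1-K_0/K}{1+\varepsilon}\,e^{-2\sqrt{72d/m}}\,\gamma'.$$

This exceeds $\gamma$ for small $\varepsilon$, large $m$, and then large $K$. For the last claim, take $R=\lceil B\rceil$, $m=288d$, and $K=2K_0$. The right-hand side can then be made arbitrarily close to $\Gamma(\nu)/(4e)>\Gamma(\nu)/12$. ∎

**Lemma 1.** *For every list $A$ and user $\theta$, there are weights $w_{i,s}\ge0$ with sum $G_\theta(A)$ such that, for all $\theta'$,*

$$G_{\theta'}(A)\ge\sum_{i\in A,\ s=\pm1}w_{i,s}\,h\big(s\,\mathbf x_i^\top(\theta'-\theta)\big). \tag{3}$$

*Hence $G_{\theta'}(A)\ge e^{-\|\theta'-\theta\|}G_\theta(A)$ and $G_\nu(A)\ge D(\theta)G_\theta(A)$.*

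*Proof.* Draw independent uniform variables $U_i\in[0,1]$. Set $\phi[i]=1$ exactly when $U_i\le\mu(b_i+\mathbf x_i^\top\theta)$. Define $\phi'$ from $\theta'$ with the same $U_i$.

Order $A$, and let $m_i(\phi)\ge0$ be the gain of item $i$ over its predecessors in state $\phi$. Set $w_{i,s}=\mathbb E[m_i(\phi)\mathbb 1\{\phi[i]=s\}]$. These weights sum to $G_\theta(A)$ and do not depend on $\theta'$.

Let $A'=\{i\in A:\phi'[i]=\phi[i]\}$. Monotonicity and submodularity give

$$f(A,\phi')\ge f(A',\phi)\ge\sum_{i\in A'}m_i(\phi).$$

Given $\phi$ with $\phi[i]=s$, the probability that $i\in A'$ is

$$\min\Big\{1,\frac{\mu(s(b_i+\mathbf x_i^\top\theta'))}{\mu(s(b_i+\mathbf x_i^\top\theta))}\Big\}\ge h\big(s\,\mathbf x_i^\top(\theta'-\theta)\big),$$

because $\ln\mu$ is increasing and $1$-Lipschitz. Taking expectations proves (3). The first consequence uses $\|\mathbf x_i\|\le1$. For the second, average (3) over $\theta'\sim\nu$ and use (1), noting that $h(0)=1\ge D(\theta)$. ∎

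**Lemma 2.** *For every $\theta$, some list has $G_\theta(A)\ge(1-1/e)V(\theta)$.*

*Proof.* Let the optimal policy for $\theta$ choose item $i$ with probability $z_i$, and let $Z$ be the set of pairs that it observes. Whether $i$ is chosen does not depend on $\phi[i]$. So $(i,s)\in Z$ with probability $q_{i,s}=z_iP(\phi[i]=s\mid\theta)$.

Give each pair $a$ an independent Poisson clock of rate $q_a$. Let $Y_\tau$ contain the pairs whose clocks have rung by time $\tau$. Then

$$\frac d{d\tau}\mathbb EF(Y_\tau)=\mathbb E\sum_aq_aF(a\mid Y_\tau)\ge\mathbb EF(Z)-\mathbb EF(Y_\tau),$$

so $\mathbb EF(Y_1)\ge(1-1/e)V(\theta)$.

For each item $i$ in turn, replace its pairs in $Y_1$ by an independent draw, which is $(i,s)$ with probability $q_{i,s}$ and nothing with probability $1-z_i$. Given the remaining pairs $Y$, the old pairs add at most $\sum_sq_{i,s}F((i,s)\mid Y)$ in expectation. The new draw adds exactly this amount.

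Hence the random set that contains each $i$ independently with probability $z_i$ has expected $G_\theta$-value at least $(1-1/e)V(\theta)$. The function $G_\theta$ is monotone submodular and $\sum_iz_i\le K$. Under these conditions, pipage rounding (Calinescu *et al.* 2011) gives a set of at most $K$ items whose value is at least this expectation. ∎

**Lemma 3.** *$V^g\ge(1-1/e)V^\ell$.*

*Proof.* Let $A$ be the best list, and let $Y_k$ be the pairs observed by $\pi^g$ in $k$ steps. In every state,

$$f(A,\phi)\le F(Y_k)+\sum_{i\in A}F((i,\phi[i])\mid Y_k).$$

Given $Y_k$, each summand has expectation at most the next expected greedy gain. Thus $\mathbb EF(Y_{k+1})-\mathbb EF(Y_k)\ge(V^\ell-\mathbb EF(Y_k))/K$. Iterating gives the claim. ∎

## B Proof of Theorem 2

*Proof.* Let $\nu$ be supported on $\mathbb B$, and let $X=\{\theta\in\mathbb B:D(\theta)<t\}$. For $\theta\in X$, choose a unit vector $\mathbf u_\theta$ with $\mathbb E_{\theta'}h(\mathbf u_\theta^\top(\theta'-\theta))<t$. The integrand is at least $e^{-r}$ on the halfspace $H_\theta$ of Lemma 4, so $\nu(H_\theta)\le e^rt$. That lemma gives $\nu(X)\le e^rM(r)\,t$.

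Since $1\le1/D\le e^{2B}$ on $\mathbb B$,

$$\Gamma(\nu)=1+\int_1^{e^{2B}}\nu(D<1/y)\,dy\le1+2Be^rM(r).$$

For $r=d$, this is at most $1+4d^2(d+1)e^d9^{d-1}(B/d)^{(d+1)/2}$, which proves the upper bound.

For the lower bound, condition $\nu_0=N(0,2BI_d)$ on $\mathbb B$. This multiplies the measure on $\mathbb B$ by $1/\nu_0(\mathbb B)$, and multiplies the soft depth by at most the same factor. So the conditioned population has inverse depth at least $\int_{\mathbb B}d\nu_0/D_0$, where $D_0$ is the soft depth under $\nu_0$. Apply Lemma 5 with $\sigma^2=2B$. ∎

**Lemma 4.** *Let $X\subseteq\mathbb B$ and $0<r\le B$. For each $\theta\in X$, let $\mathbf u_\theta$ be a unit vector and $H_\theta=\{\theta':\mathbf u_\theta^\top(\theta'-\theta)>-r\}$. Then at most $M(r)$ of these halfspaces suffice to cover $X$.*

*Proof.* The set $Q=\mathbb B\setminus\bigcup_{\theta\in X}H_\theta$ is compact and convex. Any compact convex $E\subseteq\mathbb B$ that misses $Q$ is covered by at most $d+1$ of the halfspaces. This follows from Helly's theorem, since the compact convex sets $E\setminus H_\theta$ have empty intersection. If $Q$ is empty, take $E=\mathbb B$ and we are done.

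Otherwise, let $q(y)$ be the point of $Q$ nearest to $y$, and let $\mathbf n(y)=y-q(y)$. Set $\delta=\sqrt{rB}/2\le B/2$. Let $\mathcal Y$ be a maximal $\delta$-separated subset of the sphere of radius $2B$. The open balls of radius $\delta/2$ around its points are disjoint and lie in a shell of width $\delta$. Comparing volumes gives $|\mathcal Y|\le2d(1+4B/\delta)^{d-1}=M(r)/(d+1)$.

For $y\in\mathcal Y$, the compact convex set

$$E_y=\{z\in\mathbb B:\mathbf n(y)^\top(z-q(y))\ge rB/4\}$$

misses $Q$. It remains to show that these sets cover $X$.

Let $\theta\in X$ and write $\theta=q(\theta)+\rho\mathbf v$ with $\|\mathbf v\|=1$. Here $\rho\ge r$, since $Q$ misses $H_\theta$. The ray from $q(\theta)$ in direction $\mathbf v$ meets the sphere at a point $y_0$. This point satisfies $q(y_0)=q(\theta)$ and $\mathbf n(y_0)^\top\mathbf v\ge B$.

Choose $y\in\mathcal Y$ within distance $\delta$ of $y_0$. Let $\mathbf a=q(y)-q(y_0)$ and $\mathbf c=\mathbf n(y)-\mathbf n(y_0)$. The projection inequalities $\mathbf n(y_0)^\top\mathbf a\le0\le\mathbf n(y)^\top\mathbf a$ imply $0\le\mathbf n(y)^\top\mathbf a\le\mathbf c^\top\mathbf a$. Since $\|\mathbf a+\mathbf c\|\le\delta$, we get $\|\mathbf c\|\le\delta$ and $\mathbf c^\top\mathbf a\le\delta^2/4$. Therefore

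$$\mathbf n(y)^\top(\theta-q(y))=\rho\,\mathbf n(y)^\top\mathbf v-\mathbf n(y)^\top\mathbf a\ge r(B-\delta)-\delta^2/4\ge rB/4,$$

so $\theta\in E_y$. ∎

**Lemma 5.** *For $\nu=N(0,\sigma^2I_d)$,*

$$\int_{\|\theta\|\le\sigma^2/2}\frac{d\nu}D\ge\frac34\Big(\frac{\sigma^2}{8d}\Big)^{\frac{d+1}2}.$$

*Moreover, $\Gamma(\nu)=O(\sigma^{d+1})$ for fixed $d$ and $\sigma\ge1$.*

*Proof.* Let $\psi$ and $\Psi$ be the standard normal density and upper tail, and let $z=\|\theta\|/\sigma$. The direction of $\theta$ attains the infimum in Definition 1, so

$$D(\theta)=\Psi(z)+e^{\sigma^2/2-\sigma z}\,\Psi(\sigma-z).$$

We use the standard bounds $\psi(z)/(1+z)\le\Psi(z)\le\psi(z)/z$ for $z>0$. For $0<z\le\sigma/2$, they give

$$D(\theta)\le\frac{\psi(z)}z+\frac{\psi(z)}{\sigma-z}\le\frac{2\psi(z)}z.$$

The unit ball has volume at least $(2/\sqrt d)^d$. So the integral is at least

$$\frac{(2\pi)^{-(d-1)/2}}2\int_{\|w\|\le\sigma/2}\|w\|\,dw\ge\frac{(2\pi)^{-(d-1)/2}}4\Big(\frac2{\sqrt d}\Big)^d\Big(\frac\sigma2\Big)^{d+1}=\frac{\pi\sqrt d}4\Big(\frac{\sigma^2}{2\pi d}\Big)^{\frac{d+1}2}.$$

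This proves the first claim. For the second, use $D\ge\psi(z)/(1+z)$ when $z\le\sigma$ and $D\ge e^{\sigma^2/2-\sigma z}/2$ otherwise. Up to a factor that depends on $d$, $\Gamma(\nu)$ is at most

$$\int_0^\sigma(1+z)z^{d-1}dz+\int_\sigma^\infty z^{d-1}e^{-(z-\sigma)^2/2}dz=O(\sigma^{d+1}).\qquad∎$$

## C Proof of Theorem 3

*Proof.* (a) We may assume that $F$ is not identically zero. Then $v(\theta)=\max_AG_\theta(A)$ is positive, and $\ln v$ is $1$-Lipschitz by Lemma 1. So $\mathbb B$ splits into at most $2B+1$ classes, on each of which $v$ varies by a factor of at most $e$. Apply Lemma 6 to each class. By Lemma 2, every user gets at least

$$\frac{v(\theta)}{e^2(d+1)}\ge\frac{V(\theta)}{12(d+1)}.$$

(b) The points of $\mathcal N$ with $1/n<v_\theta\le1$ split into at most $\lceil\ln n\rceil$ classes, on each of which $v_\theta$ varies by a factor of at most $e$. By Lemma 6, at most $M(1)\lceil\ln n\rceil$ of the lists $A_\theta$ serve them all. Greedy set cover loses a factor of at most $1+\ln|\mathcal N|$. Hence $|\mathcal M|\le N$.

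Let $g=\max_{A\in\mathcal M}G_\nu(A)$. Fix $\theta\in\mathbb B$ and a point $\theta_0\in\mathcal N$ within distance $1$. The greedy list is a $(1-1/e)$-approximation for $G_{\theta_0}$ (Nemhauser, Wolsey, and Fisher 1978). With Lemmas 1 and 2, this gives

$$v_{\theta_0}\ge(1-1/e)^2V(\theta)/e.$$

If $v_{\theta_0}>1/n$, then some list in $\mathcal M$ serves $\theta_0$, and Lemma 1 gives $g\ge D(\theta)v_{\theta_0}/(e^3(d+1))$. In either case,

$$V(\theta)\le137(d+1)(g+1/n)/D(\theta).$$

Averaging over $\theta$ yields $ng\ge nV^o/(137(d+1)\Gamma(\nu))-1$.

Finally, we use Theorem 3.1 of Auer *et al.* (2002). On any reward sequence in $[0,1]$ with at most $N$ arms and best total reward $G$, Exp3 with rate $\xi$ earns at least $(1-(e-1)\xi)G-N\ln N/\xi$ in expectation. Here $\xi=1/4$ and $\mathbb EG\ge ng$. So the expected return is at least $ng/2-4N\ln N$. ∎

**Lemma 6.** *Let $B\ge1$ and $X\subseteq\mathbb B$. Suppose that each $\theta\in X$ has a list $A_\theta$ with $G_\theta(A_\theta)\ge v>0$. Then there is a menu of at most $M(1)$ of these lists such that each $\theta'\in X$ has $G_{\theta'}(A)\ge v/(e(d+1))$ for some $A$ on the menu.*

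*Proof.* Fix $\theta\in X$, and place the weights $w_{i,s}$ of Lemma 1 for $A_\theta$ at the points $s\mathbf x_i$. By the centerpoint theorem (Rado 1946), their convex hull contains a point $\bar{\mathbf x}$ such that every closed halfspace containing $\bar{\mathbf x}$ has at least a $1/(d+1)$ fraction of the weight. Apply this to $\{\mathbf x:(\mathbf x-\bar{\mathbf x})^\top(\theta'-\theta)\ge0\}$. By (3) and (1),

$$G_{\theta'}(A_\theta)\ge\frac v{d+1}\,h(\bar{\mathbf x}^\top(\theta'-\theta))\ge\frac v{d+1}\,h(\mathbf u_\theta^\top(\theta'-\theta)),$$

where $\mathbf u_\theta=\bar{\mathbf x}/\|\bar{\mathbf x}\|$, or any unit vector if $\bar{\mathbf x}=0$. Now apply Lemma 4 with $r=1$. ∎

## D Proof of Theorem 4

*Proof.* There are $K$ items with each feature $x\in\{-1,0,1\}$. Each chosen item with $x=0$ pays $1$ in state $1$. Each of the two other groups pays $11$ if at least one of its chosen items is in state $1$. This is a weighted coverage function. The list of all items with $x=0$ has value $K/2$. In LinOASM, these items always have index $1/2$.

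First, we describe the estimate. Call an observation of an item with $x_i\ne0$ a *vote* for the sign $x_i\phi[i]$. If the past votes number $c_+$ and $c_-$, then (2) reads

$$c_+-(c_++c_-)\mu(\hat\theta)=\lambda\hat\theta.$$

Let $s$ be a *minority* sign, meaning that $c_s\le c_{-s}$, with ties broken in a fixed way. The equation gives $s\hat\theta\le0$ and $(c_++c_-)\mu(s\hat\theta)\ge c_s$. Clipping moves the estimate toward zero, so

$$\mu(-s\tilde\theta)\ge1/2,\qquad(c_++c_-)\,\mu(s\tilde\theta)\ge c_s. \tag{4}$$

Second, we describe an episode. Call it *regular* if $x_i\phi[i]=\operatorname{sign}\theta$ for all items with $x_i\ne0$. Given $\theta$, this fails with probability at most $2Ke^{-B}\le1/2$.

Consider a regular episode in which the user has sign $s'$ and $\mu(-s'\tilde\theta)\ge1/20$. All $K$ items with $x=-s'$ are in state $-1$. So at every step one of them is available, with index at least $11/20>1/2$. The learner therefore chooses no item with $x=0$, and it records $K$ votes for $s'$.

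Third, we show that the votes stay balanced. Call an episode *corrective* if it is regular and its user has the current minority sign. This has conditional probability at least $1/4$. By (4), such an episode adds $K$ votes to the minority.

By the Azuma–Hoeffding inequality, at least $t/8$ of the first $t$ episodes are corrective, except with probability $e^{-t/32}$. On this event, one sign has at least $t/16$ corrective episodes. At the start of its last one, it is the minority and has at least $(t/16-1)K$ votes. For $t\ge80$, both counts are therefore at least $Kt/20$. Their sum is at most $Kt$, so (4) gives $\mu(\pm\tilde\theta)\ge1/20$ in episode $t+1$.

The return of an episode is at most $22$ plus the number of chosen items with $x=0$. For $t\ge80$, its expectation in episode $t+1$ is thus at most

$$22+K(2Ke^{-B}+e^{-t/32})\le24+Ke^{-t/32}.$$

Each of the first $80$ episodes returns at most $22+K$, and $\sum_{t\ge80}e^{-t/32}<3$. Summing over episodes proves the claim. ∎

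## E Proofs of the Propositions

*Proof of Proposition 1.* Given $\theta$, the states are deterministic, so a list attains $V(\theta)$. An item in state $s$ for user $\theta$ is also in state $s$ for every $\theta'$ with $s\,\mathbf x_i^\top(\theta'-\theta)\ge0$. So the proof of Lemma 1 applies with $\mathbb 1\{z\ge0\}$ in place of $h(z)$. It gives $V^\ell\ge T(\theta)V(\theta)$, and hence $V^o\le\mathbb E[1/T]\,V^\ell$.

Conversely, each of the $m$ atoms $\theta$ lies in an open halfspace of mass $T(\theta)$, obtained by slightly enlarging a minimizing closed halfspace. For each atom, create $K$ items that are in state $1$ exactly on this halfspace, with additive reward $1/T(\theta)$ in that state. For each pair of atoms, add an item of reward zero that separates them.

No item has mean reward above $1$, so $V^\ell\le K$. A policy can identify the user in at most $m^2$ steps, so $V^*\ge(K-m^2)\,\mathbb E[1/T]$. Let $K\to\infty$. ∎

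*Proof of Proposition 2.* The Gaussian case follows from Theorem 1 and Lemma 5.

For the cube, let $a=\sqrt3\sigma$, and fix $\theta$ in the cube and a unit vector $\mathbf u$. If $\operatorname{sign}(u_k)(\theta'_k-\theta_k)\ge-1/\sqrt d$ for all $k$, then $\mathbf u^\top(\theta'-\theta)\ge-1$. Therefore

$$D(\theta)\ge\frac1e\prod_{k=1}^d\frac{a-|\theta_k|+1/\sqrt d}{2a}.$$

Integrating the reciprocal gives $\Gamma(\nu)\le e\,\big(2\ln(1+a\sqrt d)\big)^d$. Theorem 1 completes the proof. ∎
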